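# A Calculus of Boolean Actions: Impossibility and Uniqueness Theorems for the *do* Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes conditioning accepts any proposition of positive probability, while the $do$ operator accepts only conjunctions of value assignments. We study extensions of $do$ to all propositions under three conditions. The extension agrees with $do$ on conjunctions. Strengthening an action never lowers the probability of a state that satisfies the stronger action. The result does not change when variables that the action does not mention are absorbed into the mechanisms.

If the direction of causation is not restricted in advance, no extension meets these conditions, even on positive theories of four binary variables. If binary variables are dated on a dense time line, exactly one extension meets them on all theories whose arrows point forward. It overrides a mechanism only at the last possible moment, and it adds to the calculus of actions one rule that reduces every Boolean action to ordinary interventions. For finite-valued variables in a dense partial time order, we characterize the propositions whose effect is fixed by the conditions in every theory. They are exactly those that describe plans of STRIPS-like actions with preconditions on earlier variables.

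## 1 INTRODUCTION

Pearl [1994] motivates the calculus of actions by an asymmetry. One probability function settles the impact of every possible observation. Yet the distributions $P_A$ and $P_B$ that follow two actions do not settle the effect of a Boolean combination of $A$ and $B$. Causal graphs remove this asymmetry for conjunctions, and the three rules of the calculus are now known to be complete for identifying conjunctive effects from an observed distribution [Shpitser & Pearl 2006, Huang & Valtorta 2006]. They do not interpret such instructions as "open at least one valve" or "never give both drugs". The same difficulty arises when we intervene on a quantity defined from several others [Spirtes & Scheines 2004].

Imaging [Lewis 1976, Gärdenfors 1982] does accept every proposition: each world passes its probability to the closest worlds in which the proposition holds. Its weakness, which Pearl [1994] identifies as a probabilistic frame problem, is that hardly anything is said about which worlds are closest.

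Later work has supplied answers one at a time. Galles and Pearl [1998] and Halpern [2013] show that a recursive causal model can be represented by a closeness ordering, but many orderings represent the same model, and they differ on disjunctions. Briggs [2012] evaluates a Boolean antecedent through the conjunctive interventions that verify it, and Rosella and Sprenger [2024] attach weights to those interventions. Pearl [2017] derives a disjunctive action from an imaging that distributes mass in proportion to prior probability. These constructions leave open whether any extension of $do$ is forced on us.

We approach the question through three properties that seeing and conjunctive doing suggest:

- *Agreement:* the extension coincides with $do$ on conjunctions.
- *Regularity:* narrowing the set of permitted outcomes does not make a surviving outcome less likely.
- *Locality:* it does not matter whether a variable that the action does not mention is modeled explicitly.

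We do not assume that the extension is an imaging, that it is linear in the probabilities, or that it leaves the past alone.

The main problem of this paper is to find what these conditions imply. The answer depends on time.

1. When any variable may cause any other, the conditions are inconsistent. Four binary variables and positive distributions suffice to show this (Theorem 3.1).
2. When causes must precede effects in a dense partial order, and the extension is defined on all such theories, the conditions are consistent. They fix the effect of a proposition in every theory if and only if the proposition describes a plan whose preconditions refer to earlier variables (Theorem 3.2).
3. For binary variables in dense linear time, every proposition describes such a plan. The $do$ operator then has exactly one extension (Corollary 3.3).

The extension singled out in the third case is an old acquaintance. Keeping the past intact for as long as possible is part of Lewis's [1979] account of similarity, and it is the idea behind chronological minimization [Shoham 1988]. In those accounts it is a postulate. Here it is a consequence of conditions that express no preference for late changes, and it holds even between variables that have no causal connection. To our knowledge, this uniqueness and the accompanying impossibility are new.[^1]

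[^1]: Jørgensen, Gresele and Weichwald [2025] prove an impossibility theorem for a different question, namely when an action in the world may be interpreted as an intervention in a model.

## 2 CAUSAL THEORIES AND IMAGING: A REVIEW

Variables take their names from a set $\mathcal N$. Each variable of a theory has a finite domain $\{0,\dots,m-1\}$ with $m\ge 2$. A *state* of a finite set $V$ of variables assigns a value to each of them, and a *proposition* is a nonempty set of states. A *conjunction* is a proposition $[X=x]$, where $X\subseteq V$ may be empty. A proposition is *about* $S\subseteq V$ if membership in it depends only on the values of $S$. We then use the same letter for the corresponding proposition on $S$.

A *system* $f$ gives each variable $X\in V$ a mechanism $f_X$, which is a function of the other variables. We call $f_X(v)$ the *natural value* of $X$ in the state $v$. A *causal theory* $T$ is a probability distribution over systems. Its graph has an arrow $X\to Y$ when $f_Y$ depends on $X$ in some system of positive probability, and this graph must be acyclic.

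This is the functional model of [Pearl 1994, Section 2], with the disturbances represented by the random choice of $f$. The mechanisms may be statistically dependent, which accounts for hidden common causes. For a state $v$ that agrees with $x$,

$$P(v\mid do(x))=\Pr\big[f_Y(v)=v_Y \text{ for all } Y\in V\setminus X\big]. \tag{1}$$

The case $X=\emptyset$ gives the observed distribution $P(v)$. The theory is *positive* if $P(v)>0$ for all $v$.

Variables can be removed from a theory by substituting their equations into the remaining ones. For $S\subseteq V$, let $f^S_X$ return the value that $f$ gives to $X\in S$ when the other members of $S$ are held fixed. The distribution of $f^S$ is the *restriction* $T|_S$. It makes the same predictions about $S$ as $T$ does, under every intervention on members of $S$ (see, e.g., [Bongers et al. 2021]).

In the simplest form of imaging, each system $f$ carries a linear ordering of the states by closeness. The effect of $A$ is the distribution of the closest state in $A$. One such ordering will be needed below. List the variables in an order in which all arrows point forward. Given the values of the earlier variables, rank the values of $X$ by putting the natural value first and the others in increasing order. Compare two states by the rank of their values at the first variable where they differ. We call this the *chronological ordering*. Ranking the other values in decreasing order gives a second version, which coincides with the first for binary variables.

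Call a partial assignment *feasible* for $A$ if some state of $A$ extends it. The chronologically closest state of $A$ is found in one pass, by giving each variable the best-ranked value that keeps the assignment feasible.

## 3 A CALCULUS OF BOOLEAN ACTIONS

### 3.1 PRELIMINARY NOTATION

Fix a class of theories that is closed under restriction. An *extension* assigns to each theory $T$ in the class, and to each proposition $A$ on its variables, a distribution $P_A$ with $P_A(A)=1$. We also write $P(\cdot\mid do(A))$. The assignment may depend on the names of the variables and on every feature of $T$, including its counterfactual probabilities.

An extension is *admissible* if it satisfies the following conditions.

**Agreement.** If $A=[X=x]$, then $P_A=P(\cdot\mid do(x))$.

**Regularity.** If $B\subseteq A$ are propositions and $E\subseteq B$, then $P_A(E)\le P_B(E)$.

**Locality.** If $A$ is about $S$, then the marginal on $S$ of $P_A$ in $T$ equals $P_A$ in $T|_S$.

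Regularity is borrowed from the theory of random choice [Block & Marschak 1960], and a similar condition appears in Joyce's [1999] account of supposition. Every imaging by closeness orderings satisfies it, because a state of $B$ that is closest in $A$ is also closest in $B$. This remains true if ties are allowed and are split in proportion to fixed positive weights. Locality frees the modeler from having to list all the variables in the world. On positive theories, Bayes conditioning satisfies both conditions.

A *time order* is a strict partial order $\prec$ on $\mathcal N$. A theory *respects* $\prec$ if each mechanism depends only on predecessors of its variable. An extension *for* $\prec$ is one defined on all theories that respect $\prec$. We call the time order *dense* if:

(i) every finite set of names has a common predecessor; and

(ii) whenever $X$ precedes every member of a finite, possibly empty, set $W$, so does some $X'$ with $X\prec X'$.

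The rational and real lines are dense. So is a line on which several names share each instant, and so is relativistic space-time (Section 3.6).

A proposition $A$ on $V$ is a *plan* if each $X\in V$ can be given an instruction $g_X$ such that

$$A=\{v:\ v_X=g_X(v)\text{ for every } X \text{ with } g_X(v)\ne idle\}. \tag{2}$$

Here $g_X$ is a function of the predecessors of $X$ in $V$, and it returns either a value of $X$ or the symbol *idle*. These instructions are the deterministic conditional and STRIPS-like actions of [Pearl 1994, Section 3.5]. We write

$$F(v)=\{X: g_X(v)\neq idle\}$$

for the set of variables that the plan forces in the state $v$.

All results below hold both when arbitrary finite domains are allowed and when the class is confined to binary variables. The auxiliary variables in our proofs are either binary or have the domain of a variable already present.

### 3.2 THE CAUSAL THEORY IS NOT ENOUGH

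We first consider extensions that receive no temporal information.

**Theorem 3.1** *Let $\mathcal N$ contain at least four names. No extension defined on all positive theories of binary variables is admissible. This remains true if Agreement is required only for actions on a single variable, and Regularity only up to an additive error $\eta<1/30$.*

*Proof.* Fix $\epsilon>0$ with $4\epsilon+5\eta<1/6$. For a set $S$ of names, consider the theory without arrows in which the members of $S$ are independent coins, each equal to 1 with probability $\epsilon$. In this theory, let $\rho_S(X)$ be the probability that the action "some member of $S$ equals 1" yields the state in which $X$ alone equals 1. Then $\sum_{X\in S}\rho_S(X)\le 1$.

Assign four names at random to the roles $X_1,X_2,Y,Z$. The expectation of $\rho_{\{Y,Z\}}(Y)$ is at most $1/2$, and that of $\rho_{\{X_1,X_2,Z\}}(Z)$ is at most $1/3$. So we can choose the roles such that

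$$\rho_{\{Y,Z\}}(Y)+\rho_{\{X_1,X_2,Z\}}(Z)\le 5/6. \tag{3}$$

Let $n_1,n_2,n_Y,n_Z$ be independent coins with bias $\epsilon$, and define a theory by

$$X_1=n_1,\qquad X_2=n_2,\qquad Z=n_Z,\qquad Y=\begin{cases} n_Y&\text{if }(X_1,X_2)=(n_1,n_2),\\ 1&\text{otherwise.}\end{cases}$$

This theory is positive. Its restrictions to $\{Y,Z\}$ and to $\{X_1,X_2,Z\}$ are the coin theories just considered.

Let $D$ be the proposition that at least one of the four variables equals 1. It is covered by the five events $E$ in the table. Each lies inside the proposition $B\subseteq D$ shown beside it. The first two values of $P_B(E)$ follow from Locality, and the other three from Agreement.

| $E$ | $B$ | $P_B(E)$ |
|---|---|---|
| $Y=1,\ Z=0$ | $Y=1\vee Z=1$ | $\rho_{\{Y,Z\}}(Y)$ |
| $Z=1,\ X_1=X_2=0$ | $X_1=1\vee X_2=1\vee Z=1$ | $\rho_{\{X_1,X_2,Z\}}(Z)$ |
| $Z=1,\ (X_1,X_2)\ne(0,0)$ | $Z=1$ | at most $2\epsilon$ |
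| $X_1=1,\ Y=Z=0$ | $X_1=1$ | at most $\epsilon$ |
| $X_2=1,\ Y=Z=0$ | $X_2=1$ | at most $\epsilon$ |

Applying Regularity to each row gives $1=P_D(D)\le 5/6+4\epsilon+5\eta<1$, a contradiction. ∎

Informally, $Z$ must be chosen half the time when it competes with $Y$, but only a third of the time when it competes with the two causes of $Y$. Since an action on $Y$ never works through those causes, the two requirements conflict.[^2]

[^2]: The counting is related to Debreu's [1960] example of duplicated alternatives, and to the fact that the random partial order has no invariant random linear extension [Kechris & Sokić 2012].

### 3.3 A FOURTH INFERENCE RULE

A time order removes the conflict, and we can then say exactly which effects are determined.

**Theorem 3.2** *Let $\prec$ be a dense time order. Admissible extensions for $\prec$ exist. Moreover, for any proposition $A$ on a finite set $V$ of variables:*

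*(a) If $A$ is a plan, then every admissible extension for $\prec$ satisfies, in every theory on $V$ that respects $\prec$,*

$$P_A(v)=P\big(v\mid do(v_{F(v)})\big)\qquad\text{for all } v\in A. \tag{4}$$

*(b) If $A$ is not a plan, then two admissible extensions for $\prec$ give different distributions $P_A$ in some theory on $V$.*

A plan on $S\subseteq V$ is also a plan on $V$, with the other variables idle. Summing Eq. (4) therefore gives a rule to stand beside the three rules of [Pearl 1994].

**Rule 4** *Expansion of a Boolean action*

$$P(y\mid do(A))=\sum_{s\in A}P\big(y,s\mid do(s_{F(s)})\big)\qquad\text{if } A \text{ is a plan on } S.$$

The sum runs over the states of $S$, and every term on the right is an ordinary interventional probability.

**Corollary 3.3** *For binary variables in a dense linear time order, there is exactly one admissible extension. It is imaging by the chronological ordering, and Rule 4 applies to every proposition.*

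We prove existence first, then a lemma that carries the weight of part (a), and then the theorem and its corollary.

**Lemma 3.4** *Let $<$ be a linear order on $\mathcal N$ that contains $\prec$. Imaging by either version of the chronological ordering, with the variables listed according to $<$, is an admissible extension for $\prec$.*

*Proof.* Regularity holds for every imaging by closeness orderings.

If $A=[X=x]$, the one-pass procedure gives $X$ the value $x$ and gives every other variable its natural value. This is Agreement.

If $A$ is about $S$, feasibility depends only on the values assigned to $S$. Hence all variables outside $S$ receive their natural values. The natural value of each $X\in S$ is then the one given by $f^S_X$, so the procedure makes the same choices on $S$ for $f$ as for $f^S$. This is Locality. ∎

For the rest of the argument, fix a dense time order and an admissible extension for it. Agreement and Regularity together give a test that we will use repeatedly:

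$$\text{if } K \text{ is a conjunction},\ \ E\subseteq K\subseteq D,\ \text{ and } P(E\mid do(K))=0,\ \text{ then } P_D(E)=0. \tag{5}$$

The next lemma says that overriding a mechanism is never preferred to leaving it alone, however many later mechanisms must be overridden instead.

**Lemma 3.5** *Let $T$ be a theory on $V$ that respects $\prec$, and let $X\in V$ have the same mechanism $h$ in all systems of $T$. Let $W$ be the set of successors of $X$ in $V$, and let $R=V\setminus(W\cup\{X\})$. Suppose that $h(r)=c$ and $d\ne c$. Then, for any values $w,w'$ of $W$, the states $s=(r,d,w)$ and $s'=(r,c,w')$ satisfy*

$$P_{\{s,s'\}}(s)=0.$$

*Proof.* Note that $h$ depends only on $R$, and that no mechanism in $R$ depends on $X$ or $W$.

Call a name $X'$ *intermediate* if $X\prec X'$ and $X'$ precedes every member of $W$. Such a name is not in $V$. By repeated use of (ii), there are infinitely many of them. When $X'$ is intermediate or equal to $X$, let $T[X']$ be $T$ with $X$ renamed $X'$. This theory respects $\prec$. Define

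$$O(X')=[R=r,\ X'=d,\ W=w],\qquad N(X')=[R=r,\ X'=c,\ W=w'],$$

$$C(X')=O(X')\cup N(X'),\qquad \delta(X')=P_{C(X')}\big(O(X')\big)\ \text{ in } T[X'].$$

By Locality, the same number $\delta(X')$ is obtained in every theory whose restriction to $R\cup\{X'\}\cup W$ is $T[X']$. We must show that $\delta(X)=0$.

*Step 1: $\delta(X)\le\delta(X')$ for every intermediate $X'$.*

Add $X'$ to $T$ with the mechanism $X'=X$, and let the mechanisms of $W$ read $X'$ in place of $X$. The restriction of this theory to $R\cup\{X\}\cup W$ is $T$. Its restriction to $R\cup\{X'\}\cup W$ is $T[X']$.

Put $D=C(X)\cup C(X')$. Under $do(O(X'))$ and under $do(N(X'))$, the variable $X$ takes the value $h(r)=c$. By (5), the states of $C(X')$ with $X\ne c$ have $P_D$-probability zero. Under $do(O(X))$ we have $X'=d$, so the states of $O(X)$ with $X'\neq d$ also have probability zero.

The other states of $O(X)$ belong to $O(X')$ and have $X\ne c$. Thus all of $O(X)$ has probability zero. The states of $N(X')$ with $X=c$ belong to $N(X)$. Hence $P_D$ is concentrated on $O(X')\cup N(X)$, and Regularity gives

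$$1\le P_D(O(X'))+P_D(N(X))\le P_{C(X')}(O(X'))+P_{C(X)}(N(X))=\delta(X')+1-\delta(X).$$

*Step 2: $\sum_{j=1}^k\delta(X_j)\le1$ for any distinct intermediate names $X_1,\dots,X_k$.*

Let $T^\circ$ be the theory on $R\cup\{X_1,\dots,X_k\}$ in which $R$ has the same mechanisms as in $T$ and each $X_i$ has the mechanism $h$. Define

$$E_i=[R=r,\ X_i=d,\ X_l=c\text{ for all } l\ne i],\qquad B=E_1\cup\dots\cup E_k,$$

and let $\beta_i=P_B(E_i)$ in $T^\circ$. Then $\sum_i\beta_i=1$.

Fix $j$. Extend $T^\circ$ to a theory $T_j$ by giving $W$ the following mechanisms.

- If $X_i\ne h(R)$ for some $i\ne j$, every member of $W$ takes its value in $w'$.
- Otherwise the members of $W$ follow their mechanisms in $T$, reading $X_j$ in place of $X$.

The joint distribution of the mechanisms taken from $T$ is unchanged. The theory $T_j$ respects $\prec$, since the $X_i$ and the arguments of $h$ precede every member of $W$. Its restriction to $R\cup\{X_1,\dots,X_k\}$ is $T^\circ$. Its restriction to $R\cup\{X_j\}\cup W$ is $T[X_j]$, because the first clause never applies when the other $X_i$ follow their mechanisms.

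In $T_j$, put $D=B\cup C(X_j)$. Under $do(O(X_j))$, every $X_l$ with $l\neq j$ equals $c$. By (5), $O(X_j)\setminus E_j$ has $P_D$-probability zero. For $i\ne j$, under $do(E_i)$ the first clause applies and $W=w'$. By (5), $E_i\setminus N(X_j)$ also has probability zero.

Hence $P_D$ is concentrated on $E_j\cup N(X_j)$. Regularity and Locality give

$$1\le P_D(E_j)+P_D(N(X_j))\le P_B(E_j)+P_{C(X_j)}(N(X_j))=\beta_j+1-\delta(X_j).$$

So $\delta(X_j)\le\beta_j$, and Step 2 follows by summing over $j$.

The two steps give $k\,\delta(X)\le1$ for every $k$. Therefore $\delta(X)=0$. ∎

*Proof of Theorem 3.2.* Every partial order is contained in a linear order [Szpilrajn 1930], so existence follows from Lemma 3.4.

(a) Let $A$ be a plan with instructions $g$, and let $T$ be a theory on $V$. We begin by making its disturbances explicit. Using (i) repeatedly, choose a set $U$ of binary variables, all preceding every member of $V$. Take enough of them to give each system of $T$ its own code $u$, and write $f^u$ for the system with code $u$. For unused codes, let $f^u$ be any one of these systems.

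Define a theory $T^+$ on $U\cup V$ as follows. The mechanisms of $U$ are constants that spell the code of a system drawn from $T$. Each $X\in V$ has the fixed mechanism

$$h_X(u,v)=f^u_X(v).$$

Then $T^+$ respects $\prec$ and $T^+|_V=T$. By Locality, it suffices to find $P_A$ in $T^+$.

Let $e(u)\in A$ be the state obtained by executing the plan in $f^u$. That is, $e(u)$ is the unique solution of the recursive equations that set $X=g_X$ when $g_X\ne idle$, and $X=f^u_X$ otherwise.

Suppose that $v\in A$ and $v\ne e(u)$. Then some $X$ has $g_X(v)=idle$ and $v_X\ne h_X(u,v)$. Form a state $v'$ from $v$ by giving $X$ the value $h_X(u,v)$ and then reassigning the successors of $X$, in time order, so that they obey their instructions. The instructions of all other variables return what they did before, so $v'\in A$. Lemma 3.5 applies to the states $(u,v)$ and $(u,v')$. Together with Regularity, it gives

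$$P_A(u,v)=0\qquad\text{whenever } v\ne e(u). \tag{6}$$

Next, the conjunction $[V=e(u)]$ is contained in $A$. By Regularity and Agreement,

$$P_A(u,e(u))\le P\big(u\mid do(V=e(u))\big)=P(u). \tag{7}$$

By Eq. (6), the left sides of Eq. (7) sum to 1 over $u$. So do the right sides. Equality therefore holds for every $u$, and $P_A(v)=\Pr[e(U)=v]$.

Finally, for $v\in A$, we have $e(u)=v$ exactly when $f^u_X(v)=v_X$ for all $X\notin F(v)$. Eq. (1) now gives Eq. (4).

(b) Any listing of $V$ that is consistent with $\prec$ extends to a linear order on $\mathcal N$ containing $\prec$. Indeed, a cycle in the union of the two relations would, by transitivity of $\prec$, give a cycle in the listing. By Lemma 3.4, each such listing therefore yields admissible extensions. Suppose that all these extensions agree on $A$ in every theory on $V$. We show that $A$ is a plan.

For a state $z$, let $T_z$ be the theory in which every mechanism is constant, with $f_X=z_X$. For a feasible assignment $p$ to the predecessors of $X$ in $V$, let $K_X(p)$ be the set of values of $X$ that are feasible together with $p$.

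First, $K_X(p)$ is either a single value or the whole domain. Otherwise, choose $z$ that extends $p$ and has $z_X\notin K_X(p)$. List the predecessors of $X$ first, and $X$ next. In $T_z$, the two versions of the chronological ordering give $X$ the values $\min K_X(p)$ and $\max K_X(p)$, which differ.

Set $g_X(p)=c$ if $p$ is feasible and $K_X(p)=\{c\}$, and set $g_X(p)=idle$ in all other cases. Every state of $A$ obeys these instructions. Suppose that some $z\notin A$ also obeys them. Take any listing consistent with $\prec$, and let $X$ be the first variable at which the initial segment of $z$ becomes infeasible. In $T_z$, this listing yields a state with $X\ne z_X$.

The values $p$ that $z$ gives to the predecessors of $X$ are feasible. Since $z$ obeys $g_X$, we also have $z_X\in K_X(p)$. So a listing that begins with the predecessors of $X$, followed by $X$, yields a state with $X=z_X$. This contradicts the assumed agreement. Hence Eq. (2) holds, and $A$ is a plan. ∎

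*Proof of Corollary 3.3.* Given $A$, let $g_X$ return $c$ when $c$ is the only value of $X$ that is feasible together with the values of all earlier variables. Let it return *idle* otherwise. Every state of $A$ obeys these instructions.

Conversely, suppose that $v$ obeys them. Because the variables are binary, an idle instruction at a feasible initial segment means that both continuations are feasible. By induction every initial segment of $v$ is feasible, so $v\in A$.

Thus every proposition is a plan, and Theorem 3.2(a) gives uniqueness. Lemma 3.4 identifies the unique extension. ∎

### 3.4 EXAMPLE

Consider the theory used in [Pearl 1994, Section 3.3], with binary variables. Smoking ($X$) affects tar deposits ($Z$), tar affects cancer ($Y$), and a hidden variable affects both $X$ and $Y$. We assume that the observed distribution is positive and that $X\prec Z\prec Y$ in a dense time order. Rules 2 and 3 give

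$$P(y,x\mid do(z))=P(x)\,P(y\mid x,z). \tag{8}$$

**Task-1, compute $P(y\mid do(X=0\vee Z=0))$**

The action is to ensure that nobody both smokes and has tar deposits. It is a plan in which $X$ is idle and $Z$ is forced to 0 when $X=1$. Rule 4 and Eq. (8) give

$$\begin{aligned}P(y\mid do(X=0\vee Z=0))&=P(y,X=0)+P(y,X=1\mid do(Z=0))\\&=P(y,X=0)+P(X=1)\,P(y\mid X=1,Z=0).\end{aligned}$$

Observing the same proposition would lower the proportion of smokers. Enforcing it cannot, under any admissible extension.

**Task-2, compute $P(y\mid do(X=Z))$**

The proposition is symmetric in $X$ and $Z$, but as a plan it leaves $X$ idle and always forces $Z$. Hence

$$P(y\mid do(X=Z))=\sum_x P(x)\,P(y\mid X=x,Z=x).$$

This is the formula for the policy $Z=g(X)$ with $g$ the identity. The reading of the equation as a policy has been derived here, not stipulated.

**Task-3, compute $P(y\mid do(X_1=1\vee X_2=1))$**

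Now let $X_1$ and $X_2$ be two binary treatments in an arbitrary theory. If $X_1\prec X_2$, Rule 4 gives

$$P(y\mid do(X_1=1\vee X_2=1))=P(y,X_1=1)+P(y,X_1=0\mid do(X_2=1)).$$

This holds even when the treatments are causally unrelated. If $X_2\prec X_1$, their roles are exchanged. If neither precedes the other, the proposition is not a plan on $\{X_1,X_2\}$, and by Theorem 3.2(b) the three conditions do not determine its effect in general.

### 3.5 DISCUSSION

Each of the three conditions is needed for Theorem 3.1, since any two can be met on all positive theories.

- Bayes conditioning lacks only Agreement.
- Chronological imaging along a topological order chosen separately for each theory lacks only Locality.
- Executing a uniformly chosen maximal conjunction contained in $A$ lacks only Regularity.

Density cannot simply be dropped from Corollary 3.3. Suppose that $\mathcal N$ consists of just two names $X\prec Y$. We may then list $Y$ before $X$ in the theories that have no arrow, and list $X$ first in the others. The result is a second admissible extension, because every proposition about a single binary variable is a conjunction. Uniqueness comes from the possibility of refining a theory by further variables.

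The proof of Lemma 3.5 uses theories with deterministic mechanisms. They can be avoided at the price of continuity. Suppose that an admissible extension is given only on the positive theories that respect $\prec$, and that each $P_A$ is continuous in $T$ there. For an arbitrary $T$ that respects $\prec$, let $T_n$ follow $T$ with probability $1-1/n$, and otherwise give all variables independent uniform constant values. Then $T_n$ is positive, and the map $T\mapsto T_n$ commutes with restriction. The limit of $P_A$ in $T_n$, taken along one fixed nonprincipal ultrafilter, is therefore an admissible extension for $\prec$. By continuity it agrees with the given one on positive theories. Hence Eq. (4) holds for the given extension too.

For variables with three or more values, uniqueness fails even in linear time. The proposition $X\in\{1,2\}$ is not a plan when $X$ can also equal 0, since nothing says which value should replace 0. Not every recipe for that choice is admissible. The proportional recipe of [Pearl 2017] conditions $X$ on the disjunction separately for each value of its parents, and this violates Locality. To see it, let the parent $Z$ be a fair coin. When $Z=1$, let $X=2$. When $Z=0$, let $X=1$ with probability $1/10$ and $X=0$ otherwise. The recipe gives $X=1$ probability $1/2$ when $Z$ is modeled, and $1/11$ when $Z$ is absorbed into the mechanism.

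When there are no hidden common causes, Eq. (4) becomes

$$P_A(v)=\prod_{X\notin F(v)}P(v_X\mid \mathbf{pa}_X),\qquad v\in A.$$

This is the usual truncated product, except that the deleted factors now depend on the state. For a generator of bit sequences, it describes the practice of masking infeasible continuations, which is known to differ from conditioning on the constraint [Park et al. 2024]. In the setting of Corollary 3.3, that difference is precisely the difference between doing and seeing.

### 3.6 ACTIONS WITHOUT A COMMON CLOCK

For a partial time order, the extensions of Lemma 3.4 impose an order on events that have none. One might hope to avoid this by using the geometry of space-time, a setting in which counterfactuals have been studied by Finkelstein [1999]. Let $\mathcal N$ be Minkowski space-time, and let $X\prec Y$ mean that $Y$ lies strictly inside the future light cone of $X$. This order is dense, so Theorem 3.2 applies.

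Call an extension *invariant* if moving all variables of a theory by a translation, rotation or boost changes $P_A$ only by the corresponding renaming.

**Theorem 3.6** *With two or more spatial dimensions, no admissible extension is invariant, even on the positive binary theories that respect $\prec$. With one spatial dimension, an invariant admissible extension exists.*

*Proof.* Write points as (time; space), with any further spatial coordinates equal to zero. Place the variables from the proof of Theorem 3.1 at

$$X_1=(0;-1,0),\qquad X_2=(0;1,0),\qquad Z=(0;0,\sqrt3),\qquad Y=(3/2;0,0).$$

Both $X_1$ and $X_2$ precede $Y$, so the theory used in that proof respects $\prec$.

The points $X_1,X_2,Z$ form an equilateral triangle, and a rotation permutes them cyclically. Invariance gives $\rho_{\{X_1,X_2,Z\}}(Z)\le1/3$. The points $Y$ and $Z$ are spacelike separated. In a frame in which they are simultaneous, a half-turn exchanges them, so $\rho_{\{Y,Z\}}(Y)\le1/2$. Thus Eq. (3) holds, and the rest of that proof gives a contradiction.

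With one spatial dimension, order the points lexicographically by $(t+x,\ t-x)$. This linear order contains $\prec$ and is preserved by translations and boosts. Lemma 3.4 supplies the extension. ∎

## 4 CONCLUSIONS

Under Agreement, Regularity and Locality, the prospects for treating every proposition as an action are as follows.

1. Without a restriction on the direction of causation, it cannot be done.
2. In a dense partial time order it can be done. The effects that are determined in every theory are exactly those of plans, so the conditional and STRIPS-like actions of the original calculus mark the limit of what the conditions determine.
3. For binary variables in dense linear time it can be done in exactly one way, and Rule 4 translates the result into the language of the original calculus.

In the third case, the selection function that imaging leaves open is fixed by the mechanisms and the dates of the variables. Three features that might have been expected as assumptions come out as conclusions: the action is an imaging, it selects a single closest state for each value of the disturbances, and it departs from the mechanisms as late as it can.

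We have not described all the admissible extensions on propositions that are not plans. Such a description would say what further information an agent must be given in order to act on simultaneous or many-valued alternatives.
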